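# Backpropagation Through Time Under a Fluctuating Memory Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpointing for backpropagation through time (BPTT) can be planned optimally if the memory budget is known beforehand. We determine how much of this guarantee survives if the budget is revealed one backward step at a time. We work in the usual model, where whole states are stored and forward operations are counted, and compare against a policy that knows all the budgets. Fix $m\ge2$ and let the budget move only between $m$ and $m+1$ slots. For sequences of length $t$, the best possible competitive ratio is then

$$\Theta\big((\log t)^{\theta}(\log\log t)^{1/2-\theta}\big),\qquad \theta=1-2^{1-m}.$$

The lower bound holds for randomized policies, even with $t^{\Omega(1/m^3)}$ steps of advance notice. A deterministic policy attains it whenever all budgets are at most $m+1$. For arbitrary budgets, the best ratio is $(\log t)^{1+o(1)}$.

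## 1 Introduction

BPTT needs the states of a recurrent neural network (RNN) in reverse order. If they do not all fit in memory, some are stored and the others are recomputed. Gruslys et al. (2016) used dynamic programming to find the cheapest such policy for a given budget. Their method relies on knowing that budget before the computation starts.

On a shared device, other jobs may claim and release memory during the backward pass. Planning for the smallest budget is then wasteful. For fixed $m$, the optimal cost with $m$ slots is $\Theta(t^{1+1/m})$, so ignoring a single extra slot can lose a factor of order $t^{1/(m(m+1))}$. One would like a policy that follows the budget and stays within a constant factor of optimal.

We prove that no such policy exists, even if the budget changes by only one slot. Our main contribution is the exact order of the unavoidable loss when the budget lies in $\{m,m+1\}$, for every fixed $m\ge2$. It is $\sqrt{\log t}$ for two or three slots, and $(\log t)^{3/4}/(\log\log t)^{1/4}$ for three or four. Each further slot halves the distance between the exponent of $\log t$ and one. We also give a simple policy that loses at most $O(\log t\log\log t)$ on any sequence of budgets.

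## 2 Background and related work

We use the hidden-state model of Gruslys et al. (2016) and let the budget vary. The hidden states are $h_0,\dots,h_t$. A forward operation computes $h_i$ from $h_{i-1}$ in a single working RNN core. A memory slot holds one hidden state, and $h_0$ always occupies a slot. Logarithms are to base 2.

**Definition 1.** An execution consists of **stages** $i=t,t-1,\dots,1$. Stage $i$ has a **budget** $m_i\ge1$. The policy first discards states until at most $m_i$ remain. It then performs forward operations, storing and discarding states within that budget. The stage ends with forward operation $i$ followed by backward operation $i$, which empties the core. The **cost** is the total number of forward operations.

**Definition 2.** $\mathrm{OPT}$ is the least cost achievable with knowledge of all the budgets. An **online** policy knows $t$ and learns $m_i$ at the start of stage $i$. Its **competitive ratio** on a class of budget sequences is the largest ratio of its expected cost to $\mathrm{OPT}$ in that class.

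### 2.1 Known budgets

With a constant budget, this is the problem solved by binomial checkpointing (Griewank, 1992; Griewank and Walther, 2000) and by the BPTT-HSM algorithm of Gruslys et al. (2016). Chen et al. (2016) gave simple strategies for square-root and logarithmic memory.

### 2.2 Planning under uncertainty

Earlier work on online checkpointing treats an unknown sequence length (Wang et al., 2009; Stumm and Walther, 2010) or an unknown computation graph (Kirisame et al., 2021). In both cases the memory is fixed. We know of no earlier competitive bounds for checkpointing with unknown budgets.

The closest model is paging with dynamic capacity (Peserico, 2013), from which we take the idea of attaching a capacity to each request. Bender et al. (2014) study a related model for external-memory algorithms. Peserico showed that when the page requests are known, ignorance of future capacities costs nothing. The requests in BPTT are also known, but here we reach the opposite conclusion.

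Our lower bound uses the averaging principle of Yao (1977). It also uses requests that concentrate at successively finer scales, a device familiar from online facility location (Fotakis, 2008).

## 3 Backpropagation under a fluctuating budget

An informal example shows the difficulty. Suppose the budget has been two for many stages, so only one checkpoint besides $h_0$ is stored. Keeping it close to the current stage makes each stage cheap. If a third slot now appears for a while, the backward pass can advance cheaply, but it soon passes the checkpoint and must restart from $h_0$. Keeping the checkpoint further back insures against that restart, at a cost in every stage. This choice recurs at logarithmically many scales, and with more slots it recurs at every level of the stack.

We first describe the offline optimum, then two online policies, and then the lower bound. The proofs are in the appendices. Write $L=\lceil\log 2t\rceil$ and

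$$R_m(t)=\sqrt{\log\log t}\,\left(\frac{\log t}{\log\log t}\right)^{1-2^{1-m}}.$$

### 3.1 Offline policies as trees

A **plan** is a tree on $\{0,\dots,t\}$, rooted at $0$, in which each $i\ge1$ has a parent $\pi(i)<i$ and depth at most $m_i$. The **gap** of $i$ is $g(i)=i-\pi(i)$, and $g(P)$ is the sum of the gaps over a set $P$. Let $T\ge t$ be the least total gap of a plan.

**Proposition 1.** *For every budget sequence, $T\le\mathrm{OPT}\le2T$.*

We also need a local version. Let $J$ be an interval of stages with integer **allowances** $k_i\ge0$. In a **forest** on $J$, each vertex is either a root, of depth zero, or has a smaller parent in $J$. Vertex $i$ must have depth at most $k_i$. For a **price** $\mu>0$, define

$$F(\mu,J)=\min_{\text{forests}}\big(\mu\cdot\text{number of roots}+\text{total gap}\big).$$

The price represents the cost of restarting from a checkpoint outside $J$. When all allowances are positive, $F^-$ denotes the same quantity with every allowance reduced by one. Optimal subtrees can be taken to be intervals (Appendix A), so $F$ can be evaluated by dynamic programming.

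### 3.2 A policy for bounded budgets (BPTT-BB)

Suppose all budgets are at most $m+1$. The policy is built recursively.

A **$K$-routine with price $\lambda$**, where $1\le\lambda\le2t$, starts at some stage $x$. Its caller holds a **base** state $h_z$ with $0<x-z\le\lambda$. The routine serves stages $x,x-1,\dots$, all above $z$, until it is stopped. In stage $i$ it may use $k_i\in\{0,\dots,K\}$ further slots.

Put $U=\lceil\frac14\log L\rceil$ and $V=2^U$. A routine has **factor $e$ with weight $u$** if its cost on every initial interval $J$ of its stages is at most

$$e\,\big(F(\lambda,J)+uF(\lambda/V,J)\big).\tag{1}$$

The outermost routine has weight $1$, and all inner routines have weight $U$.

**The 1-routine.** If $k_i=0$, it drops its checkpoint and runs from the base. Otherwise it runs from its checkpoint. If it has no checkpoint below $i$, it first stores one at $\max(z,i-\lceil\sqrt\lambda\rceil)$.

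**The $K$-routine, for $2\le K\le m$.** Let $e\ge1$ be the factor of the $(K-1)$-routine with weight $U$, as established in Appendix B. For the desired weight $u\in\{1,U\}$, set

$$N=\big\lceil\sqrt{eL/u}\,\big\rceil,\qquad \tau=\frac{\lambda}{uN}.$$

If $\tau<4$, serve every stage from the base. Otherwise let $\Delta$ be the power of two in $(\tau/4,\tau/2]$. Let $Q$ be the least power of two that is at least $4L^2(2mL^2)^m$.

The routine works in **rounds** of $N$ **epochs**. A stage with $k_i=0$ is served from the base and aborts the current round. Each epoch has a **cap**, which is $\Delta$ for the first epoch of a round. An epoch starts with its scale $D$ equal to its cap, and handles stage $i$ as follows.

1. Let $P$ be the stages of the epoch so far, including $i$. Halve $D$ as long as $F^-(D,P)>\tau$.
2. If the epoch has just begun or $D$ has changed, begin a new **period**. Stop the previous subroutine, free its slots, and move the routine's own checkpoint to $\max(z,i-D)$. With that checkpoint as base, start a $(K-1)$-routine with price $D$ and allowances reduced by one.
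3. Let the subroutine serve the stage.
4. If the period has lasted $D/2$ stages, end the epoch. The next epoch of the round has cap $\min(\Delta,QD)$.

For each power of two $n<2t$, BPTT-BB serves the stages in $(n/2,n]\cap[1,t]$ with an $m$-routine. This routine has price $n$, base $h_0$ and allowances $m_i-1$.

**Proposition 2.** *For every fixed $m\ge2$ and $t\to\infty$, BPTT-BB has competitive ratio $O(R_m(t))$ on budgets in $\{1,\dots,m+1\}$. For $m=1$ its ratio is $O(1)$.*

### 3.3 A policy for arbitrary budgets (BPTT-AB)

The constant in Proposition 2 depends on $m$. The following policy avoids that dependence and needs no dynamic program.

For each power of two $\lambda$ with $4\le\lambda<2t$, keep a table entry with value $f(\lambda)$. This value is a power of two in $[2,\lambda/2]$, initially $\lambda/2$. In stage $i$, let $D_0$ be the least power of two that is at least $i$. Put $D_\ell=f(D_{\ell-1})$ until some $D_r\le2$ is reached. The entries $D_0,\dots,D_{r-1}$ are **active**. Define

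$$k(i)=\min(r,m_i-1),\qquad w_i=D_{k(i)}.$$

Each entry divides the stages in which it is active into periods. After a stage, every active entry $\lambda$, with $D=f(\lambda)$ and $G=\log(\lambda/D)$, applies these rules.

- If its period contains $D/2$ stages, the period **expires** and $f(\lambda)$ becomes $\min(2D,\lambda/2)$.
- Otherwise, if the sum of $w_i$ over its period is at least $\lambda L/G$, the period **times out** and $f(\lambda)$ becomes $D/2$.

The policy also keeps positions $y_0=0,y_1,\dots,y_r$. At the start of stage $i$, a position $y_\ell$ with $\ell\ge1$ is reset to $i-D_\ell$ in two cases: when $D_0$ has a new value (including at $i=t$), or when one of the entries $D_0,\dots,D_{\ell-1}$ has just ended a period.

During the stage, the policy stores the states at $y_0,\dots,y_{k(i)}$. It keeps those that it already holds and that were not reset, and obtains the rest in one forward sweep to $i$.

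**Proposition 3.** *BPTT-AB has competitive ratio $O(\log t\log\log t)$ on arbitrary budgets.*

### 3.4 Analytical lower bound

**Proposition 4.** *There are absolute constants $c>0$ and $t_0$ such that the following holds for $t\ge t_0$ and $2\le m\le\log\log t$. Every randomized online policy has competitive ratio at least $c\,m^{-3}R_m(t)$ on budgets in $\{m,m+1\}$. This remains true if each budget is announced $\lfloor(t/2)^{1/(4m^3)}\rfloor$ stages early.*

### 3.5 Comparison of the bounds

Propositions 2 and 4 give the main result: **for every fixed $m\ge2$, the optimal competitive ratio is $\Theta(R_m(t))$**. This holds both for budgets in $\{m,m+1\}$ and for budgets in $\{1,\dots,m+1\}$, with or without randomization.

For arbitrary budgets, apply Proposition 4 with $m=1+\lceil\log\log\log t\rceil$, for which $(\log t)^{2^{1-m}}\le2$. Together with Proposition 3, this places the optimal ratio between

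$$\Omega\!\left(\frac{\log t}{\sqrt{\log\log t}\,(\log\log\log t)^3}\right)\quad\text{and}\quad O(\log t\log\log t).$$

## 4 Discussion

### 4.1 Storing internal states

The mixed strategy of Gruslys et al. (2016) may also store the internal state of a step, including its input and output hidden states, in $\alpha\ge2$ slots. Such a policy can be simulated online by storing those two hidden states and adding one forward operation per stage. Every policy costs at least $t$, so the simulation at most doubles the cost. All our bounds therefore hold for mixed policies, up to a factor of two.

### 4.2 Scope

Budgets are attached to backward steps rather than to wall-clock time. We do not charge for planning or for the policy's tables. The lower bound concerns storing and recomputing whole states, and does not cover compression or inversion of the RNN core. The results are asymptotic, and the constructions need very large $t$. For arbitrary budgets, a factor $(\log\log t)^{3/2+o(1)}$ remains between our bounds.

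## 5 Conclusion

The optimality that dynamic programming achieves for a known budget cannot be extended to unknown budgets, even up to a constant factor. For each fixed $m\ge2$, one uncertain slot on top of $m$ guaranteed slots costs a factor $\Theta(R_m(t))$. No pattern of fluctuation forces a loss of more than $O(\log t\log\log t)$.

## A Plans and forests

### A.1 Proof of Proposition 1

**Upper bound.** Given a plan or forest with depths $d(\cdot)$, reattach each non-root $i$ to the largest $j<i$ with $d(j)<d(i)$. No gap or depth increases. Now $j<i$ is an ancestor of $i$ exactly when $d(j)<d(j')$ for all $j'\in(j,i]$. Every subtree is therefore an interval beginning at its root. We call this operation **uncrossing**.

Uncross an optimal plan, and in stage $i$ store the states at the proper ancestors of $i$. There are at most $m_i$ of them. Each state is needed in consecutive stages, so it is created and stored at most once, from its parent. This costs at most $T$ in total. Running from $\pi(i)$ to $i$ in every stage costs another $T$.

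**Lower bound.** In any execution, each forward operation creates a new copy of a state from a copy of its predecessor. The copies form a tree rooted at $h_0$, with one edge per operation. Let $\Pi_i$ be the path to the copy of $h_i$ made at the end of stage $i$.

Let $v_i$ be the last vertex of $\Pi_i$ lying on some $\Pi_{i'}$ with $i'>i$, and let $v_t$ be the root. Write $a_i<i$ for the time index of $v_i$. The portions of the paths after the $v_i$ share no edges, so the cost is at least $\sum_i(i-a_i)$.

If $a_i=0$, set $\pi(i)=0$. Otherwise let $\pi(i)$ be the largest $j\in[1,i)$ with $a_j<a_i$. The choice $j=a_i$ qualifies, so $\pi(i)\ge a_i$. The total gap is therefore at most the cost.

It remains to bound the depth of $i$. Let $i=j_1>\dots>j_r$ be $i$ and its nonzero ancestors. By construction,

$$a_{j'}>a_{j_s}\qquad\text{whenever }j_s<j'\le i.\tag{2}$$

Each $v_{j_s}$ exists before stage $i$. This is clear if it is the root. Otherwise take the largest $j'$ whose path contains it. Then $j'>j_s$ and $a_{j'}<a_{j_s}$, so (2) forces $j'>i$.

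Let $u_s$ be the last vertex of $\Pi_{j_s}$ that exists before stage $i$. Its index is at least $a_{j_s}$. Its successor on that path is created later, so $u_s$ survives the discarding at the start of stage $i$. If $u_s=u_{s'}$ with $s<s'$, the definition of $a_{j_{s'}}$ gives $a_{j_{s'}}\ge a_{j_s}$, contradicting (2). Hence $r$ distinct copies are stored, and $r\le m_i$. ∎

### A.2 Operations on forests

Clearly $F$ is nondecreasing in the price and subadditive under concatenation of intervals.

**Proposition 5.**

**(a) Cutting.** *If $P_1,\dots,P_n$ are disjoint subintervals of $J$, then $\sum_sF(\mu,P_s)\le F(\mu,J)+n\mu$.*

**(b) Peeling.** *In a given plan or forest, suppose an interval $P$ contains no root, and all its depth-one vertices have gap at least $D/4$. Then $F^-(D,P)\le D+4g(P)$.*

**(c) Grafting.** *Suppose $J$ has positive allowances and is partitioned into intervals $P_s$. If the prices satisfy $\mu_s\ge\max P_s-\min J$, then $F(\mu,J)\le\mu+\sum_sF^-(\mu_s,P_s)$.*

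**(d) Runs.** *If $|J|=n$ and all allowances are at least $j$, then $F(\mu,J)\le2n^{1/(j+1)}(\mu+jn)$.*

*Proof.* (a) Make $\min P_s$ a root. Attach to it all other vertices of $P_s$ whose parent lies outside $P_s$. No gap or depth increases.

(b) Make roots of $\min P$ and of all depth-one vertices of $P$. Attach to $\min P$ any other vertex whose parent lies outside $P$. Every depth falls by at least one. Each new root other than $\min P$ costs at most four times its former gap.

(c) Take optimal forests for the pieces, and attach all their roots other than $\min J$ to $\min J$.

(d) Assume $n\ge2$, the other case being trivial. Number the vertices $0,\dots,n-1$ in base $b=\lceil n^{1/(j+1)}\rceil$. The multiples of $b^j$, at most $b$ in number, are the roots. Any other vertex finds its parent by clearing its lowest nonzero digit. For each digit position $a<j$, this applies to at most $n/b^a$ vertices, each with gap below $b^{a+1}$. The cost is at most $b(\mu+jn)$. ∎

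The next proposition shows that when depths are bounded, a large enough increase in price must increase the cost.

**Proposition 6.** *Let $Q$ be as in Section 3.2. If an interval $P\subseteq[1,t]$ has allowances at most $m$, then $F(Q\mu/2,P)\ge L\,F(\mu,P)$ for every $\mu>0$.*

*Proof.* Uncross an optimal forest at price $Q\mu/2$. Let it have $n$ roots and total gap $Y$. Put $b=2mL^2$ and $b_d=b^{m-d}$. Consider the grid

$$\{0\}\cup\big\{\lceil(1+1/b_d)^r\rceil:r=0,1,\dots\big\}.$$

It has at most $2b_dL$ points in $[0,t]$. For every integer $x\ge0$ it has a point in $[x-x/b_d,\,x]$.

Let each vertex $p$ of depth $d$ give label $d$ to those vertices of its subtree whose offset from $p$ lies in this grid. Each vertex keeps its smallest label, which is at most its depth. The vertices labelled zero become roots. There are at most $2b^mLn$ of them.

Suppose $v$ keeps a label $d\ge1$, given by $p$. Attach $v$ to the nearest smaller vertex labelled by $\pi(p)$. That vertex has label at most $d-1$, so new depths are at most the labels. The new gap of $v$ is at most

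$$\frac{v-\pi(p)}{b_{d-1}}\le\frac{g(p)+\text{number of proper descendants of }p}{b_{d-1}}.$$

The numerators on the right sum to at most $Y$ over all $p$ of depth $d$. Label $d$ thus contributes total gap at most $2b_dLY/b_{d-1}=Y/(mL)$. We conclude that

$$F(\mu,P)\le2b^mLn\mu+Y/L\le(nQ\mu/2+Y)/L.\qquad∎$$

## B Upper bound for BPTT-BB

In this appendix, constants may depend on $m$, and $t$ is sufficiently large. We prove by induction that the $K$-routine with weight $U$ has factor

$$e_K=O\big((L/U)^{1-2^{1-K}}\big).\tag{3}$$

### B.1 The base case

Suppose $J$ has $n_0$ stages of allowance zero. The 1-routine places at most $1+n_0+|J|/\sqrt\lambda$ checkpoints. Its total cost is therefore at most $\lambda+2n_0\lambda+3\sqrt\lambda\,|J|$.

Every forest on $J$ has at least $\max(1,n_0)$ roots. Its components are stars, and a star on $q$ vertices costs at least $\lambda+q(q-1)/2\ge q\sqrt\lambda$. The routine thus costs at most $6F(\lambda,J)$, and we take $e_1=6$.

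### B.2 The cost of a round

Let $K\ge2$ and $e=e_{K-1}$. We show that the $K$-routine has factor $O(N)$. By (3), for large $t$,

$$V\le N,\qquad eU\le N,\qquad 2uN\le L.\tag{4}$$

If $\tau<4$, the cost is at most

$$\lambda|J|\le\max(\lambda,V)\,F(\lambda/V,J)\le4uN\,F(\lambda/V,J),$$

as required. Assume from now on that $\tau\ge4$.

The periods of an epoch have distinct scales, and each lasts at most half its scale. So the interval $P$ in step 1 has at most $\Delta$ stages, and $F^-(2,P)\le2\Delta\le\tau$. In particular, the scale never falls below 2.

A period of scale $D$ that does not end its epoch lasts fewer than $D/2$ stages, and the next scale is at most $D/2$. The checkpoint therefore only moves forward within an epoch. All its placements in the epoch together cost at most $\lambda$.

Let the epoch have periods $P_s$ with scales $D_s$. By (1), its subroutines cost at most

$$e\sum_s\big(F^-(D_s,P_s)+U\,F^-(D_s/V,P_s)\big).$$

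Step 1 and cutting give $F^-(D_s,P_s)\le\tau+D_s\le2\tau$.

For the second term, let $h$ count the powers of two from the cap down to the last scale, inclusive. Divide them into $\lceil h/U\rceil$ groups of at most $U$ consecutive powers. Let $D_*$ be the smallest scale used in a group. Every period in that group has $D_s/V\le D_*$. These periods all lie in an initial part $P$ of the epoch with $F^-(D_*,P)\le\tau$. Cutting gives

$$\sum_{s\text{ in the group}}F^-(D_s/V,P_s)\le\tau+\sum_sD_s\le\tau+2\Delta\le2\tau.$$

The epoch therefore costs at most $\lambda+2e\tau(2h+U)$.

Within a round, each cap after the first is at most $Q$ times the preceding scale. The values of $h$ thus sum to at most $\log\Delta+N(1+\log Q)=O(L+NU)$. By (4) and the choice of $N$, a round costs

$$O(N\lambda+e\tau L+e\tau NU)=O(N\lambda).\tag{5}$$

### B.3 The number of rounds

Fix optimal forests $\Phi_1$ and $\Phi_2$ on $J$, at prices $\lambda$ and $\lambda/V$ respectively. The **share** of an interval in a forest is the cost of its roots plus its gaps.

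Consider a completed epoch with last scale $D$. If $D$ is below the cap, then scale $2D$ was rejected at the first stage of the last period. Hence an initial part $P$ of the epoch, its **witness**, satisfies

$$F^-(2D,P)>\tau,\tag{6}$$

and is followed by $D/2-1$ further stages of the epoch. If instead $D$ equals the cap and $D<\Delta$, call the epoch a **runaway**. The only remaining possibility is $D=\Delta$.

*A completed round without runaways.* We claim that each epoch has share at least $\tau/8$ in $\Phi_2$.

- If it contains a root, its share is at least $\lambda/V\ge\tau$.
- If it contains no root and $D=\Delta$, it has at least $\Delta/2>\tau/8$ vertices, each with gap at least one.
- Otherwise it has a witness $P$, whose depth-one vertices have gap at least $D/2$. Peeling and (6) give $\tau<2D+4g(P)\le\tau/2+4g(P)$.

The round therefore has share at least $N\tau/8=\lambda/(8u)$ in $\Phi_2$.

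*A completed round with a runaway.* Take the first runaway. It is not the first epoch, and its cap is $QD<\Delta$, where $D$ is the last scale of the preceding epoch. That preceding epoch is not a runaway, so it has a witness $P$. By Proposition 6, (6) and (4),

$$F^-(QD,P)>L\tau\ge2\lambda.$$

At least $QD/2$ stages of the round follow $P$. If the round contains no root of $\Phi_1$, peeling gives $2\lambda<QD+4g(P)$, so $g(P)\ge\lambda/4$. With or without a root, the round has share at least $\lambda/4$ in $\Phi_1$.

*Other rounds.* Stages of allowance zero are roots in every forest. There are thus at most $F(\lambda,J)/\lambda$ such stages, each costing at most $\lambda$, and at most $2F(\lambda,J)/\lambda$ incomplete rounds.

Altogether there are at most $\big(6F(\lambda,J)+8uF(\lambda/V,J)\big)/\lambda$ rounds. By (5), the routine has factor $O(N)$. Taking $u=U$ gives $e_K=O(\sqrt{e_{K-1}L/U})$, which proves (3).

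### B.4 Proof of Proposition 2

For $m\ge2$, the outermost routine has weight one and factor $O(\sqrt{e_{m-1}L})=O(R_m(t))$. For $m=1$ its factor is 6. On the range $P_n=(n/2,n]\cap[1,t]$, it costs at most twice its factor times $F(n,P_n)$, where the allowances are $m_i-1$.

In an optimal plan, a depth-one vertex of $P_n$ has gap above $n/2$. Peeling gives $F(n,P_n)\le n+4g(P_n)$. These bounds sum to at most $4t+4T\le8\,\mathrm{OPT}$. ∎

## C Upper bound for BPTT-AB

We prove Proposition 3. A position $y_\ell$ with $\ell\ge1$ is used for at most $D_\ell/2$ stages between resets. Hence $D_\ell/2<i-y_\ell\le D_\ell$, which also holds for $\ell=0$. It follows that $y_0<\dots<y_r<i$, so the policy is valid. Put $W=\sum_iw_i$.

**The cost is $O(W+tL)$.** The sweep of stage $i$ starts at the last retained position. Its length is at most $w_i$, or $w_{i+1}$, or a new value of $D_0$, or the index $\lambda$ of an entry that has just ended a period. The new values of $D_0$ sum to at most $4t$.

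In every stage, the values $G$ of the active entries sum to at most $L$. A period that times out satisfies $\lambda\le(G/L)\sum w_i$, with the sum taken over that period. The indices $\lambda$ of all timeouts therefore sum to at most $W$.

For each entry, the expiries that increase its value are no more numerous than its timeouts. Any other expiry takes $\lambda/4$ stages, so these contribute at most $4t$ per entry. The total cost is at most $4W+4t(L+1)$.

**Charging $W$ to an optimal plan.** Consider stage $i$, and let $0=p_0<\dots<p_d=i$ be its path in the plan. If $k(i)=r$, then $w_i\le2$. Otherwise $k=k(i)=m_i-1\ge d-1$.

Suppose first that $i-p_\ell>D_\ell/2$ for all $\ell\le\min(k,d)$. Then $d=k+1$, and $w_i<2g(i)$.

Otherwise take the first $\ell$ for which this inequality fails. Necessarily $\ell\ge1$. Charge $w_i$ to the triple $(p,\lambda,D)=(p_\ell,D_{\ell-1},D_\ell)$. We have

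$$p\le i\le p+D/2,\qquad g(p)>\lambda/2-D/2\ge\lambda/4,\qquad w_i\le\lambda.$$

Fix a triple, and consider the periods of entry $\lambda$ with value $D$. Their starting stages are at least $D/4$ apart. Indeed, such a period either expires after $D/2$ stages or times out, and in the latter case a period of value $D/2$ must expire before the value returns to $D$. So at most four of these periods meet $[p,p+D/2]$.

Each of them contributes a charge of at most $\lambda L/G+\lambda\le2\lambda L/G$. Sum over $G=1,\dots,L$ and over the powers of two $\lambda<4g(p)$. The total charge involving $p$ is at most $64\,g(p)L(1+\ln L)$.

Hence $W=O(TL\log L)$, and Proposition 1 completes the proof. ∎

## D Lower bound

We prove Proposition 4, with notation local to this appendix. Call a stage **low** if its budget is $m$ and **high** if its budget is $m+1$.

### D.1 The budget sequences

Set

$$E=4m^2,\quad \Gamma=(t/2)^{1/(mE)},\quad q_j=\Gamma^{E-2j},\quad S=\lfloor\log_4\Gamma\rfloor,\quad U=\lceil\log S\rceil.$$

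Uniformly for $2\le m\le\log\log t$, we have $S=\Theta(m^{-3}\log t)$ and $U=\Theta(\log\log t)$. For large $t$ we also have $8m\le S$ and $\Gamma\ge4^S\ge S^{m+3}$.

Let $u_j=U$ for $j<m-1$, and let $u_{m-1}=1$. Define

$$c_0=1,\qquad p_j=\sqrt{\frac{c_{j-1}}{12Su_j}},\qquad c_j=\frac{Sp_j}{4}\qquad(1\le j\le m-1).$$

Then $c_j=(S/(192U))^{1-2^{-j}}$ for $j<m-1$, and

$$c_{m-1}=\sqrt U\left(\frac{S}{192U}\right)^{1-2^{1-m}}=\Omega\big(m^{-3}R_m(t)\big).\tag{7}$$

For large $t$, we have $1\le c_j\le S$ and $10/S\le p_j\le1$.

We define random **blocks** of stages, listed in execution order. The block $B_0(\lambda)$ is one low stage. For $j\ge1$, the block $B_j(\lambda)$ has $S$ rounds. Put $D_s=\lambda/(4^sq_j)$. Round $s$ consists of:

1. $n_s=\lceil p_j\lambda/(2c_{j-1}D_s)\rceil$ independent copies of $B_{j-1}(D_s)$;
2. a coin toss with heads probability $p_j$;
3. a **run** of high stages, of length $\lceil D_s\rceil$ on heads and $\lceil\Gamma\rceil$ on tails.

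We use only $B_{m-1}(t/2)$ and the blocks nested in it. Passing from level $j$ to level $j-1$ divides the parameter by a number in $[\Gamma^{E-2j},\Gamma^{E-2j+1}]$. At level $j$ we therefore have

$$\Gamma^{(j+1)E}\le\lambda\le\Gamma^{(j+1)E+m^2}.\tag{8}$$

The number rounded up to give $n_s$ is at least $5\Gamma/S^2\ge1$, so

$$n_sD_s\le p_j\lambda/c_{j-1}\le\lambda.\tag{9}$$

**Lengths.** We claim that $B_j(\lambda)$ always has at most $\lambda/q_j$ stages. For $j=0$ this follows from (8). For $j\ge1$, induction and (9) show that the copies in round $s$ occupy at most $\lambda/q_{j-1}\le D_s/\Gamma$ stages. The round thus has length at most $3D_s/2$, and at most $2D_s/\Gamma$ on tails.

Let $\ell_s$ be the total length of rounds $s,\dots,S$. Summing, and using $\Gamma\ge4^S$, gives

$$\ell_s\le\begin{cases}2D_s&\text{always},\\ 3\cdot4^{-v}D_s&\text{if the first heads from round }s\text{ on is in round }s+v,\\ 3D_s/\Gamma&\text{if there is no such heads.}\end{cases}\tag{10}$$

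In particular $\ell_1\le\lambda/q_j$, which proves the claim.

### D.2 Blocks are cheap offline

In a level-$j$ block, give low stages allowance $j$ and high stages allowance $j+1$.

**Proposition 7.** *For every $\mu>0$:*

*(i) $F(\mu,B_j(\lambda))\le2S\mu+\lambda/S$ for every outcome;*

*(ii) $\mathbb E\,F(\mu,B_j(\lambda))\le\mu+\lambda/u_j$.*

*Proof.* For $j=0$ the cost is $\mu$. Let $j\ge1$.

We first bound the runs. Applying (8) at level $j-1$ gives

$$D_s^{1/(j+1)}\le\Gamma^{E-3m^2/(j+1)}\le\Gamma^{E-3m}\le q_j/\Gamma.$$

By Proposition 5(d), the run of round $s$ satisfies

$$F^-(2D_s,\text{run})\le8mD_s^{1+1/(j+1)}\le S\lambda/\Gamma.\tag{11}$$

(i) In each round, apply grafting separately to the interval occupied by the copies and to the run. Use price $D_s/\Gamma$ for each copy and price $2D_s$ for the run. This uses $2S$ roots. By induction, (9) and (11), the cost is at most $2S\mu+\delta_j\lambda$, where

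$$\delta_0=0,\qquad\delta_j=S\,(\delta_{j-1}+3S/\Gamma).$$

Hence $\delta_j\le6S^{j+1}/\Gamma\le1/S$.

(ii) Apply grafting once to the whole block, with the copies and runs as pieces. Give the run of round $s$ price $2D_s$. Give each copy in that round the price from the second or third line of (10). These prices depend only on the block's own $S$ coins, so they are independent of the copies.

For a copy, use (ii) inductively when $v<U$, and use (i) otherwise. Each value of $v$ has probability at most $p_j$. The expected cost of the copy, divided by $D_s$, is at most

$$p_j\sum_{0\le v<U}\Big(3\cdot4^{-v}+\frac1U\Big)+\sum_{v\ge U}6S\,4^{-v}+\frac{6S}{\Gamma}+\frac1S\;\le\;5p_j+\frac{10}{S}\;\le\;6p_j.$$

By (9) and (11), the expected total is at most

$$\mu+\frac{6Sp_j^2\lambda}{c_{j-1}}+\frac{S^2\lambda}{\Gamma}=\mu+\frac{\lambda}{2u_j}+\frac{S^2\lambda}{\Gamma}\le\mu+\frac{\lambda}{u_j}.\qquad∎$$

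### D.3 Blocks are expensive online

Fix a deterministic policy, and show it each coin as it is tossed. Every toss is followed by at least $\Gamma$ high stages, whatever its outcome. The coins already tossed therefore determine the next $\lfloor\Gamma\rfloor$ budgets, which covers the advance notice in Proposition 4.

Suppose a block $B_j(\lambda)$ starts at stage $x$. Call it **crowded** if, just after the initial discarding in one of its low stages, memory holds more than $j$ states with index above $x-\lambda$.

**Proposition 8.** *Conditional on any history before a block $B_j(\lambda)$, the expected cost incurred during the block is at least $c_j\lambda\Pr[\text{the block is not crowded}]$.*

*Proof.* If a level-zero block is not crowded, its single stage starts from index at most $x-\lambda$ and costs at least $\lambda$.

Let $j\ge1$, and let $X_s$ be the cost of round $s$. Define two events.

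- $A_s$: no copy in round $s$ is crowded.
- $A'_s$: some copy in round $s$ is crowded, but the enclosing block has not been crowded by the end of these copies.

If the enclosing block is never crowded, one of these events occurs. Induction gives

$$\mathbb EX_s\ge n_sc_{j-1}D_s\Pr[A_s]\ge\tfrac12p_j\lambda\Pr[A_s].\tag{12}$$

On $A'_s$, take a crowded copy and let $x'$ be its first stage. The length bound gives $x'-D_s\ge x-\lambda$. At some moment in this copy, at least $j$ stored states have index above $x'-D_s$, while at most $j$ have index above $x-\lambda$. At that moment, no stored index lies in $(x-\lambda,\,x'-D_s]$.

If the coin of round $s$ now shows heads, the run contains a stage $i\le x'-D_s$. Its state must be derived from one that was stored at that moment with index below $i$, and hence with index at most $x-\lambda$. The length bound gives $i\ge x-\lambda/2$, so $X_s\ge\lambda/2$. The coin is independent of $A'_s$, and therefore

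$$\mathbb EX_s\ge\tfrac12p_j\lambda\Pr[A'_s].\tag{13}$$

Average (12) and (13) and sum over the $S$ rounds. Since $c_j=Sp_j/4$, the claim follows. ∎

### D.4 Proof of Proposition 4

Begin with $n=\lfloor q_{m-1}\rfloor$ independent copies of $B_{m-1}(t/2)$. They occupy at most $t/2$ stages. Make all remaining stages high.

Each of these blocks starts above $t/2$. In a low stage, one of the $m$ slots holds $h_0$, so none of these blocks can be crowded. By Proposition 8, every deterministic policy has expected cost at least $n\,c_{m-1}\,t/2$.

For the offline cost, take forests at price $t$ and attach their roots to $0$. This gives a plan. By Proposition 7(ii), each block contributes at most $3t/2$ in expectation. By Proposition 5(d), the final high stages contribute at most

$$2(m+1)\,t^{1+1/(m+1)}\le4(m+1)\,t\,\Gamma^{E-2m}=\frac{4(m+1)\,t\,q_{m-1}}{\Gamma^2}\le\frac{nt}{2}.$$

Thus $\mathbb ET\le2nt$, and Proposition 1 gives $\mathbb E\,\mathrm{OPT}\le4nt$.

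A randomized policy is a mixture of deterministic ones, so it obeys the same bound on expected cost. On some budget sequence in the support, its ratio is therefore at least $c_{m-1}/8$. Equation (7) completes the proof. ∎
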